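\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz,hyperref}
\usepackage[square,comma,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\comp}{comp}

\begin{document}

\title[]{A Complete Recoverability Criterion and Bounds for the Causal Effect Under Non-Anticipating MNAR Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a necessary and sufficient graphical criterion for a causal effect to be recoverable from incomplete categorical data, whatever the numbers of categories. Any number of variables may be self-censored, i.e., cause their own missingness. We assume that the missingness of a variable depends only on that variable and on earlier measured ones, that the missingness indicators have no children, that self-censored variables have no latent parents, and that every complete case has positive probability. No rank condition is needed, and the effect may be recoverable even though every adjustment set contains a self-censored confounder. Suppose in addition that there are no latent variables, that the exposures and the outcome are fully observed, and that the missingness of a variable depends only on it and its parents. Then we show that a non-recoverable effect has sharp bounds of worst-case width $\Theta(\varepsilon^\kappa)$, where $\varepsilon$ bounds the conditional missingness rates and the integer $\kappa$ is read off the graph.
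\end{abstract}

\maketitle

\begin{figure}[t]
\centering
\begin{tikzpicture}[inner sep=1mm]
\begin{scope}
\node at (0,0) (E) {$E$};
\node at (2.6,0) (D) {$D$};
\node at (1.3,2.6) (U) {$U$};
\node at (1.3,0.9) (R) {$R$};
\path[->] (E) edge (D) (U) edge (E) (U) edge (D);
\path[->] (U) edge[dashed] (R) (E) edge[dashed] (R);
\node at (1.3,-0.7) {(a)};
\end{scope}
\begin{scope}[xshift=4.6cm]
\node at (0,0) (E) {$E$};
\node at (2,0) (D) {$D$};
\node at (0,1.3) (U1) {$U_1$};
\node at (2,1.3) (U2) {$U_2$};
\node at (0,2.6) (R1) {$R_1$};
\node at (2,2.6) (R2) {$R_2$};
\path[->] (E) edge (D) (U1) edge (E) (U1) edge (U2) (U2) edge (D);
\path[->] (U1) edge[dashed] (R1) (U2) edge[dashed] (R2);
\node at (1,-0.7) {(b)};
\end{scope}
\begin{scope}[xshift=8.6cm]
\node at (0,0) (E) {$E$};
\node at (2,0) (D) {$D$};
\node at (0,1.3) (U1) {$U_1$};
\node at (2,1.3) (U2) {$U_2$};
\node at (0,2.6) (R1) {$R_1$};
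\node at (2,2.6) (R2) {$R_2$};
\path[->] (E) edge (D) (U1) edge (E) (U1) edge (U2) (U2) edge (D);
\path[->] (U1) edge[dashed] (R1) (U2) edge[dashed] (R2) (U1) edge[dashed] (R2);
\node at (1,-0.7) {(c)};
\end{scope}
\end{tikzpicture}
\caption{Three graphs with self-censored confounders. Edges into missingness indicators are dashed. The effect of $E$ on $D$ is recoverable only in (b).}\label{fig:graphs}
\end{figure}

\section{Introduction}\label{sec:introduction}

We study the causal effect of an exposure $E$ on an outcome $D$ in graphs like those in Figure \ref{fig:graphs}. Each partially observed variable has a binary indicator, which equals 0 when the variable is recorded. A variable that is a parent of its own indicator is called \emph{self-censored}. This is the basic way in which data are missing not at random (MNAR), and income is the usual example.

The work \cite{Pena2024} bounds the effect in graph (a), where the confounder may have arbitrarily many categories and the effect is not recoverable. Graph (b) looks worse. Every adjustment set contains a self-censored variable, and neither $p(U_1)$ nor $p(U_2)$ is recoverable \cite{MohanPearl2021}. Yet we will see that the effect is recoverable. In graph (c) it is not, but the width of the sharp bounds is quadratic in the missingness rate, rather than linear. This raises two questions:
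\begin{itemize}
\item in which graphs does self-censoring force us to settle for bounds, and
\item how wide can those bounds be?
\end{itemize}

Theorem \ref{thm:criterion} answers the first question for all graphs in which missingness does not depend on the future, indicators have no children, and neither indicators nor self-censored variables have latent parents. It allows several exposures and outcomes, which may be partially observed themselves. Theorem \ref{thm:bounds} answers the second question, up to a factor that depends only on the graph, when there are no latent variables, the exposures and the outcome are fully observed, and each indicator depends only on its variable and that variable's parents. There, the only obstruction to recoverability is a stretched copy of the triangle in graph (a), and its size is the exponent of the width. Theorem \ref{thm:exposure} shows that, for a single exposure, this remains the only obstruction if the exposure may also affect every indicator, as it does in graph (a).

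The works \cite{MohanPearl2014,MohanPearl2021} give sufficient conditions for recovering causal effects, and note that an effect may be recoverable when the joint distribution is not. The work \cite{Nabi2020} characterizes recoverability of the joint distribution of the variables and their indicators, which self-censoring rules out. The work \cite{Saadati2019} characterizes the validity of certain adjustment formulas, the work \cite{Tikka2021} searches for do-calculus derivations, and the work \cite{Zhang2024} examines a list of typical graphs. The recent work \cite{Karvanen2026} extends counterexamples from small graphs to larger ones, which yields sufficient conditions for non-recoverability. None of these works gives a necessary and sufficient condition for the recoverability of causal effects under self-censoring. Bounds for a given distribution can be computed numerically \cite{Duarte2024}, but this does not reveal how their width depends on the graph.

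Self-censoring can also be handled by assuming that certain linear equations have a unique solution, which is known as a rank or completeness condition \cite{Yang2019,LiSelf2023}. Such conditions restrict the numbers of categories, and we assume none. The work \cite{LiMean2023} shows that a mean may be identified although the solution is not unique, under a condition on the distribution. We exploit the same phenomenon, and determine when the graph alone guarantees it. Our proofs also borrow from causal effect identification with complete data. The pruning in Section \ref{sec:recoverability} adapts the c-component method \cite{TianPearl2002,HuangValtorta2006}, and the parity models in the appendix adapt the counterexamples for hedges \cite{ShpitserPearl2006}. Products of models are used for another purpose in \cite{Karvanen2026}. The two main new steps are that the self-censored variables can be treated one at a time, and that one margin of the observed data per variable is as powerful as all the margins together.

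Section \ref{sec:recoverability} presents the criterion, an example, and a method to compute the effect. Section \ref{sec:bounds} presents the bounds. Section \ref{sec:exposure} treats exposure-dependent missingness, and Section \ref{sec:discussion} discusses the limits of the results. The counterexamples and a complexity proof are in the appendix.

\section{Recoverability}\label{sec:recoverability}

Let $G$ be a directed acyclic graph whose nodes are the measured variables $V$, the latent variables $L$, and an indicator $R_W$ for each $W$ in a set $M \subseteq V$ of partially observed variables. The \emph{family} of a node consists of the node and its parents. A \emph{model} assigns a finite state space to each variable and a \emph{kernel}, i.e., a conditional distribution given the parents, to each node. We write $q_W$ for the kernel of $W \in V \cup L$. We write $\pi_W=p(R_W=0 | \pa(R_W))$ for $W \in M$, and set $\pi_W=1$ for $W \in V \setminus M$. All models are required to satisfy
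\[
c=p(V,R=0)>0.
\]
The symbol $\sum_X$ denotes summation over the values of the variables in $X$.

\begin{assumption}[Non-anticipating mechanism]\label{ass:main}
(a) The indicators have no children. (b) The variables in $V$ can be ordered, with ancestors first, so that every parent of $R_W$ is either $W$ or a member of $V$ that precedes $W$. (c) No self-censored variable has a latent parent.
\end{assumption}

Part (b) resembles the non-future dependence assumed for dropout in \cite{Kenward2003}, but our missingness patterns are not monotone. Assumption \ref{ass:main} is in force throughout this section.

Let $o_W=1/\pi_W-1$ be the odds of missingness, and let $o_S=\prod_{W \in S} o_W$. The observed data distribution is the collection
\begin{equation}\label{eq:P}
P_S=p(V \setminus S, R_S=1, R_{M \setminus S}=0)=\sum_S c \, o_S, \qquad S \subseteq M.
\end{equation}
By inclusion-exclusion, it carries the same information as the collection of margins
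\begin{equation}\label{eq:O}
O_S=p(V \setminus S, R_{M \setminus S}=0)=\sum_{S \cup L} \; \prod_{W \in V \cup L} q_W \prod_{W \in M \setminus S} \pi_W, \qquad S \subseteq M.
\end{equation}
Two models are \emph{equivalent} if they have the same observed data distribution.

Let $E$ and $D$ be disjoint non-empty subsets of $V$. Let $A$ consist of $D$ and all the variables in $(V \cup L) \setminus E$ with a directed path to $D$ that avoids $E$. The potential outcome $D_e$ has distribution
\begin{equation}\label{eq:effect}
p(D_e=d)=\sum_{A \setminus D} \; \prod_{W \in A} q_W \quad \text{evaluated at } E=e, \; D=d.
\end{equation}
We call this collection of probabilities the \emph{effect}. It is \emph{recoverable} if any two equivalent models have the same effect, whatever the state spaces. It is \emph{identifiable from complete data} if any two models with the same $p(V)$ have the same effect. The latter is automatic when $L=\emptyset$, and it is the subject of \cite{ShpitserPearl2006,HuangValtorta2006} otherwise.

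The margin $O_S$ ignores the variables in $S$ and keeps the cases where all the other variables are recorded. Adding $W$ to $S$ thus removes the selection on $R_W$, at the price of turning $W$ into a latent variable. The next definition says when a choice of $S$ succeeds in neutralizing a given self-censored variable.

\begin{definition}\label{def:clear}
Let $U \in A$ be self-censored, and let $U \in S \subseteq M$. Put
\[
H=S \cup L \quad \text{and} \quad \mathcal N=V \cup L \cup \{R_W : W \in M \setminus S\}.
\]
Two nodes of $\mathcal N$ are \emph{linked} if their families share a member of $H$. For $U \in T \subseteq \mathcal N$, let $\comp(T)$ be the set of nodes connected to $U$ by chains of links within $T$. Let $F=\comp(A)$. A set $T$ with $F \subseteq T \subseteq \mathcal N$ is \emph{stable} if $\comp(T)=T$ and every node in $T \setminus F$ is an indicator or has a child in $T$. We say that $S$ \emph{clears} $U$ if $F$ is the only stable set and $F \cap D \cap S=\emptyset$.
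\end{definition}

To check the definition, start from $T=\mathcal N$ and apply the following pruning steps until nothing changes:
\begin{itemize}
\item[(P1)] replace $T$ with $\comp(T)$;
\item[(P2)] delete a node of $T \setminus F$ that is not an indicator and has no child in $T$.
\end{itemize}
Every stable set survives both steps, and the final set is stable. Hence, $F$ is the only stable set if and only if the pruning ends at $F$.

\begin{theorem}\label{thm:criterion}
Under Assumption \ref{ass:main}, the effect is recoverable if and only if it is identifiable from complete data and every self-censored $U \in A$ is cleared by some set $S$, which may depend on $U$.
\end{theorem}

The following lemma is the reason why different variables may use different sets. A \emph{change at} $U$ is a pair of equivalent models that differ at most in $q_U$ and $\pi_U$.

\begin{lemma}\label{lem:one}
Let $p$ and $p'$ be equivalent models. A sequence of changes, one at each self-censored variable, transforms $p$ into a model whose distribution of $V$ is $p'(V)$.
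\end{lemma}

\begin{proof}
Let $V_{<W}$ be the predecessors of $W$ in $V$, and let $R_{<W}$ be their indicators. By Assumption \ref{ass:main}(a,b), the observable quantity $k_W=p(W,R_W=0 | V_{<W},R_{<W}=0)$ satisfies
\begin{equation}\label{eq:k}
k_W=p(W | V_{<W}) \, \pi_W.
\end{equation}
If $W$ is not self-censored, then $\pi_W=\sum_W k_W=\pi'_W$. If $W$ is self-censored, then $p(W|V_{<W})=q_W$ by Assumption \ref{ass:main}(c), and so $q_W \pi_W=q'_W \pi'_W$.

Next, let $S=S_1 \cup S_2$ where all of $S_1$ precedes all of $S_2$. Since $o_{S_1}$ does not involve $S_2$, Equation \ref{eq:P} gives, in every model,
\begin{equation}\label{eq:split}
P_S=\sum_{S_1} o_{S_1} P_{S_2}.
\end{equation}
Let $p^t$ be obtained from $p$ by substituting $(q'_U,\pi'_U)$ for $(q_U,\pi_U)$ at every self-censored $U$ in position $t$ or later. This model has the same $c$ as $p$ and $p'$. It has the odds of $p$ before position $t$, and those of $p'$ from position $t$ on. Split any $S$ at position $t$. By Equation \ref{eq:P}, $P^t_{S_2}=P'_{S_2}=P_{S_2}$, and then $P^t_S=P_S$ by Equation \ref{eq:split}. Hence, all the models $p^t$ are equivalent. Finally, $p^1(V)=c/\prod_{W \in M} \pi'_W=p'(V)$.
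\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
We prove sufficiency here, and necessity in the appendix. By Lemma \ref{lem:one} and identifiability, it is enough to show that a change at a self-censored $U$ preserves the effect. This is clear from Equation \ref{eq:effect} if $U \notin A$. Otherwise, let $S$ clear $U$. Assign a factor to each node of $\mathcal N$ by setting $f_U=q'_U-q_U$, $f_W=q_W$ for the other variables, and $f_{R_W}=\pi_W$. For $T \subseteq \mathcal N$, let
\[
Z_T=\sum_{H \cap T} \; \prod_{N \in T} f_N,
\]
and let $Z^+_T$ be the same expression with $q_U$ in place of $f_U$. We claim that, throughout the pruning,
\begin{itemize}
\item[(i)] every member of $H$ with a child in $T$ belongs to $T$, and
\item[(ii)] $Z_T=0$ and $Z^+_T>0$ for all values of the variables outside $H$.
\end{itemize}
This holds for $T=\mathcal N$, since $Z_{\mathcal N}=O'_S-O_S$ and $Z^+_{\mathcal N}=O_S$.

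Consider (P1), and let $T_1=\comp(T)$ and $T_2=T \setminus T_1$. By (i), a member of $H$ in the family of a node of $T_j$ belongs to $T$. It is linked to that node, so it belongs to $T_j$. Thus, (i) is preserved, $Z_T=Z_{T_1} Z_{T_2}$, and $Z^+_T=Z^+_{T_1} Z_{T_2}$. The last equality makes both of its factors positive, and so $Z_{T_1}=0$. Consider now (P2), which deletes a variable $W \neq U$ that appears in no factor of $T$ but $q_W$. It clearly preserves (i). If $W \in H$, then $Z_T$ and $Z^+_T$ are unchanged. Otherwise, they are summed over $W$. This proves the claim.

The pruning ends at $F$, so $Z_F=0$. By (i), no exposure in $H$ is a parent of a node of $F$. The variables in $H \cap F$ are not outcomes, so they are summed over in Equation \ref{eq:effect}. They appear in no factor of $A \setminus F$, because $F=\comp(A)$. Therefore, the difference between the two effects is
\[
\sum_{A \setminus (D \cup (H \cap F))} Z_F \prod_{W \in A \setminus F} q_W=0. \qedhere
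\]
\end{proof}

\subsection{Example}\label{sec:example}

In Figure \ref{fig:graphs}(b), $A=\{U_1,U_2,D\}$. For $U_1$, take $S=\{U_1\}$. Then $F=\{U_1,U_2\}$, step (P1) leaves $\{U_1,U_2,E\}$, and step (P2) deletes $E$. For $U_2$, take $S=\{U_2\}$. Then step (P1) leaves $F=\{U_2,D\}$. So the effect is recoverable, although the set $\{U_1,U_2\}$ clears neither variable.

An explicit formula is available. For $i=1,2$, let $a_i$ be any solution of
\[
\sum_{u_i} p(u_1,u_2,e,d,R=0) \, a_i(u_i)=p(u_{3-i},e,d,R_{3-i}=0) \quad \text{for all } u_{3-i},e,d.
\]
One solution is $1/\pi_{U_i}$, and there may be many others. For all of them,
\[
p(D_e=d)=\sum_{u_1,u_2} p(d | e,u_2,R=0) \, p(u_1,u_2,R=0) \, a_1(u_1) \, a_2(u_2).
\]
Indeed, the equation for $a_1$ reduces the right-hand side to
\[
\sum_{u_2} p(d|e,u_2) \, p(u_2) \, \pi_{U_2}(u_2) \, a_2(u_2).
\]
After cancelling positive factors, the equation for $a_2$ reads
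\[
\sum_{u_2} p(d|e,u_2) \, p(u_2|u_1) \, \pi_{U_2}(u_2) \, a_2(u_2)=\sum_{u_2} p(d|e,u_2) \, p(u_2|u_1).
\]
Averaging it with respect to $p(u_1)$ gives the formula.

\subsection{Computation}\label{sec:computation}

In general, a distribution of $V$ compatible with the observed data can be found by linear programming. Obtain the odds of the variables that are not self-censored from Equation \ref{eq:k}. Then visit the self-censored variables from last to first. At $U$, choose any non-negative function $o_U$ of $\pa(R_U)$ such that
\begin{itemize}
\item $k_U(1+o_U)$ depends only on the family of $U$ and sums to one over $U$, and
\item Equation \ref{eq:P} holds for every $S$ whose first element is $U$.
\end{itemize}
These constraints are linear, because the later odds are already fixed. Finally, return $\hat p(V)=c \prod_{W \in M}(1+o_W)$.

\begin{proposition}\label{prop:lp}
Let the observed data distribution come from a model satisfying Assumption \ref{ass:main}. Then each of the linear systems above is feasible, whichever solutions were chosen before, and $\hat p(V)$ is the distribution of $V$ in an equivalent model.
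\end{proposition}

\begin{proof}
Suppose that some equivalent model has all the odds fixed so far, as is true at the start. Its own $o_U$ solves the system at $U$. Given any solution $o_U$, replace $(q_U,\pi_U)$ in that model with $(k_U(1+o_U),1/(1+o_U))$. This preserves $c$, and thus $P_S$ for every $S$ that lies after $U$. It preserves $P_S$ by construction if $S$ starts at $U$, and by Equation \ref{eq:split} if $S$ starts earlier. So the new model is equivalent, and the induction continues.
\end{proof}

When the effect is recoverable, we can therefore compute it from $\hat p(V)$ as if the data were complete. The linear systems may be singular or nearly so, but this does not make the effect unstable.

\begin{proposition}\label{prop:stable}
Let Assumption \ref{ass:main} hold, let $L=\emptyset$, and let the effect be recoverable. Fix the state spaces and $\gamma>0$. Among the models with $c \geq \gamma$, the effect is a Lipschitz function of the observed data distribution.
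\end{proposition}

\begin{proof}
Take two such models whose observed probabilities differ by at most $\eta$. The constants below depend only on $G$, the state spaces and $\gamma$. All the $q_W$ and $\pi_W$ are at least $\gamma$. Hence, $k_W-k'_W=O(\eta)$, and Equation \ref{eq:k} gives $\pi_W-\pi'_W=O(\eta)$ and $q_W-q'_W=O(\eta)$ unless $W$ is self-censored. Define $p^t$ as in Lemma \ref{lem:one}. Then $c^t=c+O(\eta)$, and Equations \ref{eq:P} and \ref{eq:split} give $P^t_S=P_S+O(\eta)$. So $Z_{\mathcal N}=O(\eta)$ for two consecutive models that differ at $U \in A$, where we use a clearing set provided by Theorem \ref{thm:criterion}. Step (P1) divides $Z_T$ by a quantity that is at least $\gamma^{2|V|}$, and step (P2) at most sums it over one variable. Thus, $Z_F=O(\eta)$, and consecutive effects differ by $O(\eta)$. Finally, all the kernels of $p^1$ are within $O(\eta)$ of those of $p'$.
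\end{proof}

In particular, given $n$ independent cases, choose the model with $c \geq \gamma$ whose observed data distribution is closest to the empirical one. By the triangle inequality, its effect has expected error $O(n^{-1/2})$ uniformly over the models in Proposition \ref{prop:stable}.

The search for $S$ in Theorem \ref{thm:criterion} is hard in the worst case, and this is inherent to the problem (see the appendix).

\begin{proposition}\label{prop:np}
Deciding recoverability in graphs that satisfy Assumption \ref{ass:main} and have $L=\emptyset$ is NP-complete. This holds even with one self-censored variable, one fully observed exposure, and one fully observed outcome.
\end{proposition}

\section{Bounds}\label{sec:bounds}

We now measure how far from recoverable an effect can be. We do so for the following special case of Assumption \ref{ass:main}, which still allows several exposures.

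\begin{assumption}[Local mechanism]\label{ass:local}
There are no latent variables, the exposures $E$ and the single outcome $D$ are fully observed, the indicators have no children, and the parents of each $R_W$ belong to the family of $W$.
\end{assumption}

An edge $W' \rightarrow W$ between partially observed variables is \emph{masking} if $G$ also has the edge $W' \rightarrow R_W$. A \emph{masking path} is a directed path of masking edges, possibly of length zero.

\begin{definition}
A \emph{masked fork} with source $U$ is the set of nodes on two masking paths that start at a self-censored variable $U$. One path must end at a parent of an exposure $E_1$, and the other at a parent of some child $C \in A$ of $E_1$. The paths may overlap.
\end{definition}

For instance, $\{U_1,U_2\}$ is a masked fork in Figure \ref{fig:graphs}(c), whereas Figure \ref{fig:graphs}(b) has none. Whether a masked fork exists is a reachability question, so it can be decided in polynomial time. Define the \emph{missingness rate} of $W \in M$ as
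\[
\varepsilon_W=\max_{\pa(W)} p(R_W=1 | \pa(W))=\max_{\pa(W)} \Big(1-\sum_W k_W \Big).
\]
This is an observable quantity and not a sensitivity parameter. It does not limit how strongly $R_W$ depends on $W$.

\begin{theorem}\label{thm:bounds}
Let Assumption \ref{ass:local} hold.
\begin{itemize}
\item[(a)] Any two equivalent models satisfy, for all $e$ and $d$,
\[
|p(D_e=d)-p'(D_e=d)| \leq \Delta, \quad \text{where} \quad \Delta=\sum_{\text{masked forks } K} \; \prod_{W \in K} \varepsilon_W.
\]
\item[(b)] Let $K$ be a masked fork, and let $\varepsilon_W \in (0,1)$ be given for $W \in K$. There are equivalent models with these rates, rate zero outside $K$, and binary exposures and outcome, for which the difference above is arbitrarily close to $\prod_{W \in K}(\varepsilon_W/2)$ for some $e$ and $d$.
\end{itemize}
Consequently, the effect is recoverable if and only if there is no masked fork. If there are $\nu \geq 1$ masked forks and the smallest has $\kappa$ nodes, then the supremum of the width of the sharp bounds for $p(D_e=d)$, over all the models with rates at most $\varepsilon<1$, lies between $(\varepsilon/2)^\kappa$ and $\nu \varepsilon^\kappa$.
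\end{theorem}

\begin{proof}
Part (b) is proved in the appendix, and the consequences are immediate from (a) and (b). We prove (a). The models in Lemma \ref{lem:one} all have the same rates, and each masked fork has a unique source. So it suffices to show that a change at $U \in A$ moves $p(D_e=d)$ by at most $\Delta_U$, the part of $\Delta$ due to the masked forks with source $U$. Write $k_W=q_W \pi_W$ and $m_W=q_W-k_W$ for $W \in V$. These depend only on the family of $W$, and only $m_U$ differs between the two models.

The \emph{cluster} of a case is the set of variables reachable from $U$ by a masking path all of whose nodes are missing. It is empty if $U$ is recorded. Let $K$ be a possible non-empty cluster, let $\partial K$ be the set of heads of the masking edges that leave $K$, and let $J=K \cup \ch(K)$, where children are taken in $V$. The cluster equals $K$ exactly when $K$ is missing and $\partial K$ is recorded. Accordingly, let
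\[
Y_K=\sum_K \; \prod_{W \in K} m_W \prod_{W \in \partial K} k_W \prod_{W \in J \setminus (K \cup \partial K)} q_W.
\]
Then
\[
P_K=Y_K \prod_{W \in J \setminus (K \cup \partial K)} \pi_W \prod_{W \in V \setminus J} k_W,
\]
because the last two products do not involve $K$. They are positive and common to the two models. Hence, $Y_K$ is the same function in both models.

In either model, generate a case in two stages. First, generate the variables in $A$ and their indicators under the intervention $E=e$. A masking path that ends in $A$ lies in $A$, so this determines the part $K_0$ of the cluster that lies in $A$. Let $E_0$ be the set of exposures with a child in $A \cap (K_0 \cup \ch(K_0))$. Second, generate the variables outside $A$, exposures included, together with their indicators. At this stage, the kernels read the value $e$ for parents in $E_0$, and the generated values for all other parents. The outcome generated in this way is distributed as $D_e$. Therefore,
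\[
p(D_e=d)=\sum_{\text{clusters } K} t(K),
\]
where $t(K)$ is the probability that the outcome is $d$ and the cluster is $K$.

The term $t(\emptyset)$ does not involve $m_U$, so it is common to both models. Let $K \neq \emptyset$. The members of $K \setminus A$ have no children in $A$, so $J \cap A=A \cap (K_0 \cup \ch(K_0))$. Suppose that $J \cap E_0=\emptyset$. Then all the factors of nodes in $J$ use the value $e$ for the exposures in $E_0$, and the generated values for the other exposures. Summing over $K$ first, we see that $t(K)$ is a linear combination of values of $Y_K$ with coefficients common to both models. So $t(K)$ is common to both models.

Suppose instead that $E_1 \in J \cap E_0$. Then $K$ contains a parent of $E_1$, and $E_1$ has a child $C \in J \cap A$. Since $U$ is an ancestor of $E_1$, we have $C \neq U$, and so $C$ has a parent in $K$. Thus, $K$ contains a masked fork with source $U$. In the process above, each $W$ is missing with probability at most $\varepsilon_W$ given everything generated before $W$. By the union bound, the sum of $t(K)$ over these clusters lies in $[0,\Delta_U]$ in both models, which proves (a).
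\end{proof}

Proposition \ref{prop:lp} and Theorem \ref{thm:bounds} give the computable bounds
\[
\hat p(D_e=d)-\Delta \leq p(D_e=d) \leq \hat p(D_e=d)+\Delta,
\]
from which bounds for the risk ratio and other contrasts follow as in \cite{Pena2024}. That work shows that complete case analysis and multiple imputation can return logically impossible values. The center of our interval is always logically possible, since it comes from an equivalent model.

\subsection{Example}\label{sec:example2}

Extend Figure \ref{fig:graphs}(c) to the back-door path $E \leftarrow U_1 \rightarrow U_2 \rightarrow U_3 \rightarrow D$, where all three confounders are self-censored and both edges between them are masking. The only masked fork is $\{U_1,U_2,U_3\}$. If the three rates are $0.1$, then up to $27.1\%$ of the cases are incomplete. Nevertheless, the sharp bounds for $p(D_e=1)$ have width at most $0.001$, whatever the numbers of categories. Deleting either of the edges $U_1 \rightarrow R_2$ and $U_2 \rightarrow R_3$ makes the effect recoverable. Adding the edge $U_1 \rightarrow D$ instead creates the masked fork $\{U_1\}$, and the worst-case width becomes at least $0.05$.

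\section{Exposure-Dependent Missingness}\label{sec:exposure}

In Figure \ref{fig:graphs}(a), the exposure affects the missingness of a confounder that precedes it. This is natural when the confounders are collected after the exposure, but it violates Assumption \ref{ass:main}. For local mechanisms, such edges turn out to be irrelevant to recoverability.

\begin{theorem}\label{thm:exposure}
Let $E$ be a single exposure, and let Assumption \ref{ass:local} hold except that $E$ may be a parent of any indicator. Then the effect is recoverable if and only if there is no masked fork.
\end{theorem}

For example, let each $R_W$ have only $W$ and $E$ as parents, which is the mechanism of \cite{Pena2024} applied to each variable. Then the effect is recoverable if and only if no partially observed variable is a parent of both $E$ and a child of $E$ in $A$.

\begin{proof}
Necessity follows from Theorem \ref{thm:bounds}(b), since a model may ignore the additional edges. Suppose that there is no masked fork. If $E$ is not an ancestor of $D$, then $p(D_e)=p(D)$ is observed. Otherwise, marginalize out the variables that are neither $D$ nor ancestors of $D$, along with their indicators. Every child of $E$ in $V$ now belongs to $A$.

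Let $p$ and $p'$ be equivalent. Put $\omega_W=\pi_W/\pi'_W$ and $\omega_K=\prod_{W \in K} \omega_W$, so that $p'(V)=p(V) \, \omega_M$. If $W$ is not self-censored, then $\pi_W=p(R_W=0 | V \setminus W, R_{M \setminus W}=0)$ is observable, and so $\omega_W=1$. Call $K \subseteq M$ \emph{closed} if no masking edge leaves it. In that case, $\pi_W$ and $\pi'_W$ do not involve $K$ for any $W \notin K$, and $O_K=O'_K$ becomes
\begin{equation}\label{eq:closed}
\sum_K p(V) \, \omega_K=p(V \setminus K).
\end{equation}
Let $Q$ be the set of variables in $M$ with no masking path to a parent of $E$. It is closed. We pass from $p(V)$ to $p'(V)$ through $\tilde p(V)=p(V) \, \omega_Q$.

First, we show that $\tilde p(V)$ factorizes according to $G$, by showing that $q_W \omega_W$ is a kernel for every $W \in Q$. Take a topological order that lists the set $N$ of non-descendants of $E$, then $E$, and then the rest. If $W$ comes after $E$, then Equation \ref{eq:k} still holds, and so $q_W \omega_W=q'_W$. If $W \in Q \cap N$, restrict both models to $N \cup \{E\}$ and the corresponding indicators. They remain equivalent. The set $K$ of members of $Q \cap N$ from $W$ on is closed in the restricted graph, so Equation \ref{eq:closed} gives
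\[
p'(K | N \setminus K,E)=p(K | N \setminus K,E) \, \omega_K.
\]
Since $K$ contains no parent of $E$, neither conditional distribution depends on $E$. Thus, $\omega_K$ does not depend on $E$. The same applies to $K \setminus \{W\}$, and so $\omega_W$ depends only on the family of $W$. Now sum the restricted Equation \ref{eq:closed} over its remaining variables after $W$. By backward induction, all the factors after $W$ are kernels, which leaves $\sum_W q_W \omega_W=1$.

Second, $p$ and $\tilde p$ agree on $V \setminus Q$ by Equation \ref{eq:closed}. This set contains $E$, $D$ and $\pa(E)$. Adjusting for $\pa(E)$ shows that $p$ and $\tilde p$ have the same effect.

Third, let $K$ now be the set of variables reachable by masking paths from the self-censored members of $M \setminus Q$. Then
\[
p'(V)=p(V) \, \omega_K \, \omega_{Q \setminus K} \quad \text{and} \quad \tilde p(V)=p(V) \, \omega_{K \cap Q} \, \omega_{Q \setminus K}.
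\]
Both $K$ and $K \cap Q$ are closed, and $\omega_{Q \setminus K}$ does not involve $K$. By Equation \ref{eq:closed}, $p'$ and $\tilde p$ agree on $V \setminus K$. Since there is no masked fork, $K$ contains no parent of a child of $E$. It contains no child of $E$ either, because each of its members is an ancestor of $E$ or has a parent in $K$. For any positive distribution that factorizes according to $G$, the truncated factorization can be written as (cf. \cite{TianPearl2002})
\[
p(D_e=d)=\mathbb E \bigg[ \mathbf 1\{D=d\} \prod_{C \in \ch(E)} \frac{p(C | \pa(C) \setminus E, E=e)}{p(C | \pa(C))} \bigg].
\]
This involves only the margin on $V \setminus K$. So $\tilde p$ and $p'$ have the same effect.
\end{proof}

\section{Discussion}\label{sec:discussion}

Under a non-anticipating mechanism, recovering a causal effect does not require one formula that avoids all the self-censored variables. It requires one suitable margin of the data for each of them. Under a local mechanism, failure is always due to a masked fork, and the size of the smallest one determines the worst-case order of the resulting uncertainty.

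Our negative results are worst-case statements over models and state spaces. A particular distribution may determine the effect in a graph that fails our criterion, for instance through a rank condition. Likewise, Theorem \ref{thm:bounds} gives the worst-case order of the sharp bounds, and not their endpoints for a given distribution. We have not determined this order for non-local mechanisms or for those in Section \ref{sec:exposure}. Edges between indicators and latent parents of self-censored variables also remain outside our results, because the proof of Lemma \ref{lem:one} does not cover them.

\section*{Appendix: On Necessity, Tightness and Complexity}

\subsection*{Necessity in Theorem \ref{thm:criterion}}

Identifiability from complete data is necessary, as we may take $\pi_W=1$ for all $W$. For the other condition, we first defeat each margin separately.

\begin{lemma}\label{lem:gadget}
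Let $U \in A$ be self-censored, let $U \in S \subseteq M$, and suppose that $S$ does not clear $U$. Then there are a model with all $q_W>0$ and a function $g$ of $U$ such that
\begin{align}
\sum_{S \cup L} g \prod_{W \in V \cup L} q_W \prod_{W \in M \setminus S} \pi_W&=0 \quad \text{identically, and}\label{eq:invisible}\\
\sum_{A \setminus D} g \prod_{W \in A} q_W &\neq 0 \quad \text{for some } e \text{ and } d.\label{eq:visible}
\end{align}
\end{lemma}

\begin{proof}
We use the notation of Definition \ref{def:clear}. Let $T_1=F$. If $F \cap D \cap S=\emptyset$, let $T_2 \neq F$ be a stable set. Note that $T_2 \not\subseteq A$, since $\comp(T_2)=T_2$ and $\comp(A)=F$. If $F \cap D \cap S \neq \emptyset$, omit $T_2$ and everything indexed by 2 below.

Let $B=(F \setminus H) \cup (F \cap D)$. A node of $F \setminus B$ lies in $H$ and in $A \setminus D$. So it has a child in $A$, which is linked to it and hence lies in $F$. Therefore, for $i=1,2$, every node of $T_i \setminus B$ other than an indicator has a child in $T_i$. Choose one such child and call it the node's \emph{$i$-successor}. Choose also a spanning tree of the links on $T_i$.

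\emph{The model.} Each variable is a vector with entries $\pm 1$. Some entries are \emph{coins}, which are generated uniformly and independently of each other and of the parents. For each edge of each tree, place a separate coin in a member of $H$ that lies in the families of both endpoints. Place two more coins $z_1$ and $z_2$ in $U$. Every variable $W$ also has an entry $b_W$.

For $N \in T_i$, let $\phi^i_N$ be the product of the coins on the edges of tree $i$ at $N$, the entries $b_W$ of the nodes whose $i$-successor is $N$, and $z_i$ if $N=U$. Let $\phi^i_N=0$ for $N \notin T_i$. Put
\begin{equation}\label{eq:factor}
h_N=\frac12 \Big(1+\frac{b_N \phi^1_N}{4}+\frac{b_N \phi^2_N}{4}\Big), \qquad N \in \mathcal N,
\end{equation}
where $b_N=1$ if $N$ is an indicator. This is a positive function of the family of $N$. For a variable $W$, let $h_W$ be the distribution of $b_W$ given the parents and the coins of $W$. Let $\pi_W=h_{R_W}$ for $W \in M \setminus S$, and $\pi_W=1$ for $W \in S$.

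Finally, we add entries that carry the parity $b_B=\prod_{W \in B} b_W$ to the outcomes. Let each node of $A \setminus D$ point to one of its children in $A$. Give each $W \in A$ a last entry $t_W$, whose conditional mean is
\[
\frac12 \, \beta_W \prod_{W' \text{ points to } W} t_{W'},
\]
where $\beta_W=b_W$ if $W \in B$ and $\beta_W=1$ otherwise. The kernels of these entries involve no coins. The pointers form a forest on $A$ with roots $D$. Hence, summing the product of these kernels against $\prod_{W \in D} t_W$ over all the $t$-entries gives $2^{-|A|} b_B$. Set
\[
g=4^{|T_1|} z_1-4^{|T_2|} z_2.
\]

\emph{Proof of Equation \ref{eq:invisible}.} Expand $z_i \prod_{N \in \mathcal N} h_N$ by letting each node choose one of the three terms in Equation \ref{eq:factor}, and average over the coins. A monomial survives only if every coin occurs in it an even number of times. The coins of tree $j$ force the set of nodes that choose $\phi^j$ to be either empty or $T_j$. The coin $z_i$ forces $U$ to choose $\phi^i$. So exactly one monomial survives, in which the nodes of $T_i$ choose $\phi^i$ and all the other nodes choose 1. In it, $b_W$ occurs once for $W \in B$ and twice for the other variables of $T_i$. The average is therefore $2^{-|\mathcal N|} 4^{-|T_i|} b_B$.

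All the coins lie in $H=S \cup L$, so they are averaged in Equation \ref{eq:invisible}. If there are two trees, their contributions cancel. If there is only one, take $W \in F \cap D \cap S$. No other kernel reads $t_W$, so we can sum it out. Then $b_W$ occurs only in $b_B$, and the sum over $b_W$ vanishes.

\emph{Proof of Equation \ref{eq:visible}.} Multiply the left-hand side by $\prod_{W \in D} t_W$, sum over $d$, and average over the coin entries of $e$. Every coin that appears is now averaged, so the same expansion applies, with only the nodes of $A$ choosing. The term with $z_2$ vanishes because $T_2 \not\subseteq A$. The term with $z_1$ gives $2^{-|A|} b_B$. The $t$-entries give another factor $2^{-|A|} b_B$, and summing over the $b$-entries of $A$ leaves $2^{-|A|} \neq 0$.
\end{proof}

Now suppose that no set clears $U$. Take the model and the function $g^S$ of Lemma \ref{lem:gadget} for every $S \subseteq M$ that contains $U$, and form their product. That is, each variable becomes a tuple with one component per $S$, each $q_W$ and $\pi_W$ is the product of its versions in the components, and $g=\prod_S g^S$. The left-hand sides of Equations \ref{eq:invisible} and \ref{eq:visible} factorize over the components. Hence, Equation \ref{eq:visible} holds in the product, and Equation \ref{eq:invisible} holds for \emph{every} $S$ that contains $U$, because the factor of component $S$ vanishes.

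Apply Equation \ref{eq:invisible} to the set of members of $M$ from $U$ on, and sum it over the remaining variables after $U$. By Assumption \ref{ass:main}, the result is $\sum_U g \, q_U$ times a positive function. So $\sum_U g \, q_U=0$. Rescale $g$ so that $|g| \leq 1/2$, and define two models by replacing $q_U$ and $\pi_U$ with
\[
q^\pm_U=q_U(1 \pm g) \quad \text{and} \quad \pi^\pm_U=\frac{1}{2(1 \pm g)}.
\]
These are valid kernels for $G$, since $U$ is self-censored. The two models have the same $O_S$ when $U \notin S$, because $q^+_U \pi^+_U=q^-_U \pi^-_U$. They have the same $O_S$ when $U \in S$, by Equation \ref{eq:invisible}. Their effects differ by Equation \ref{eq:visible}. So the effect is not recoverable. \qed

\subsection*{Proof of Theorem \ref{thm:bounds}(b)}

Let $U$, $E_1$ and $C$ be as in the definition of the masked fork $K$. Choose a spanning tree of $K$ made of masking edges directed away from $U$, and let $K^*=(K \setminus \{U\}) \cup \{E_1\}$. Fix $\rho \in (0,1)$. To \emph{pass} a $\pm 1$ entry along a directed path means that each subsequent node holds a copy of the previous node's entry, independently flipped with probability $(1-\rho)/2$.

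Let $U$ consist of independent uniform $\pm 1$ entries $s$ and $x_W$, $W \in K^*$. Pass $x_W$ along the tree to the tree parent of $W$, or to a parent of $E_1$ in $K$ if $W=E_1$. Pass $s$ along the tree to a parent of $C$ in $K$. Denote the last copies by $\tilde x_W$ and $\tilde s$. Set
\[
p(R_W=1 | \tilde x_W)=\varepsilon_W \frac{1+\tilde x_W}{2} \;\; \text{for } W \in K \setminus \{U\}, \qquad p(E_1=1 | \tilde x_{E_1})=\frac{1-\rho \tilde x_{E_1}}{2}.
\]
Let $C$ take the values $\pm 1$, with mean $\rho \tilde s$ if $E_1=1$ and mean 0 if $E_1=0$. Pass $C$ to $D$ along a path in $A$. This path avoids $K$, because all the members of $K$ are proper ancestors of $C$. All the remaining variables are independent fair bits, and no variable outside $K$ is ever missing.

Averaging over the copies, $p(R_W=0 | x_W)$ for $W \neq E_1$ and $p(E_1=1 | x_W)$ for $W=E_1$ are proportional to $1-\lambda_W x_W$, for some $\lambda_W \in (0,1)$. As $\rho \to 1$, $\lambda_W \to \varepsilon_W/(2-\varepsilon_W)$ for $W \neq E_1$, and $\lambda_{E_1} \to 1$. Define
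\[
g=\varepsilon_U \, s \prod_{W \in K^*} \frac{x_W+\lambda_W}{1+\lambda_W}, \qquad q^\pm_U=q_U(1 \pm g), \qquad \pi^\pm_U=\frac{1-\varepsilon_U}{1 \pm g}.
\]
Since $g$ has mean zero and $|g| \leq \varepsilon_U$, this gives two valid models with the required rates.

As before, equivalence follows once Equation \ref{eq:invisible} holds for every $S$ that contains $U$. Note that $(x_W+\lambda_W)(1-\lambda_W x_W)$ has mean zero. If $K \not\subseteq S$, take $W \in K \setminus S$ all of whose proper ancestors in the tree lie in $S$. Then $x_W$ and all its copies are summed over while $\pi_W$ is present, and this sum vanishes. If $K \subseteq S$, then the sum over $x_{E_1}$ and its copies vanishes when $E_1=1$, and the sum over $s$ and its copies vanishes when $E_1=0$.

Under an intervention with $E_1=1$, the mean of $D$ given $U$ is $\rho^j s$, where $j$ does not depend on $\rho$. So the two values of $p(D_e=1)$ differ by
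\[
\varepsilon_U \, \rho^j \prod_{W \in K^*} \frac{\lambda_W}{1+\lambda_W},
\]
which tends to $\prod_{W \in K}(\varepsilon_W/2)$ as $\rho \to 1$. \qed

\subsection*{Proof of Proposition \ref{prop:np}}

By Theorem \ref{thm:criterion}, the clearing sets form a certificate that can be checked by pruning. So the problem is in NP. For hardness, we reduce from 3-SAT. Start with $U \rightarrow D \leftarrow E$ and $U \rightarrow R_U$.

For each clause $j$, add partially observed variables $B_{j1},B_{j2},B_{j3}$ and $I_{j1},I_{j2},I_{j3}$ without parents. The latter three represent the literals of the clause. Add also a fully observed variable $C_j$ with parents $U$ and $B_{j1}$. The indicator of each $B_{ji}$ has the single parent $U$. The indicators of $I_{j1}$, $I_{j2}$ and $I_{j3}$ have the parents $\{B_{j1},B_{j2}\}$, $\{B_{j2},B_{j3}\}$ and $\{B_{j3},C_j\}$, respectively.

For each Boolean variable $x$, add fully observed variables $X_x$ and $Y_x$ with $U \rightarrow X_x \rightarrow Y_x \rightarrow E$. Make each $I_{ji}$ that represents $x$ a parent of $X_x$ and $Y_x$. Make each $I_{ji}$ that represents $\neg x$ a parent of $Y_x$ and $E$.

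Assumption \ref{ass:main} holds for the order $U,B,C,I,X,Y,E,D$. Only $U$ is self-censored, and $F=A=\{U,D\}$ for every $S$ that contains $U$. We claim that such an $S$ clears $U$ if and only if it contains (i) every $B_{ji}$, (ii) a literal of every clause, and (iii) no two complementary literals. Such a set exists if and only if the formula is satisfiable.

If (i) fails, then $F \cup \{R_{B_{ji}}\}$ is stable for some $j$ and $i$. If (i) holds and (ii) fails for clause $j$, then $F \cup \{C_j,R_{I_{j1}},R_{I_{j2}},R_{I_{j3}}\}$ is stable. If (iii) fails for $x$, then $F \cup \{X_x,Y_x,E\}$ is stable.

Conversely, let (i)--(iii) hold and let $T$ be stable. By (iii), chains of links from $E$ reach only the negative literals in $S$ and their nodes $Y_x$. So $E \notin T$. Then the nodes $Y_x$, $X_x$ and $I_{ji}$ are successively excluded from $T$ for lack of a child in $T$. By (ii), $R_{I_{j3}}$ is either absent from $\mathcal N$ or not connected to $U$. It is the only child of $C_j$, so $C_j \notin T$. By (i), the remaining nodes of clause $j$ can be connected to $U$ only through $C_j$. Hence, $T=F$. \qed

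\end{document}
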